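# Confidence Intervals for All Linear Combinations in the Multivariate Fay-Herriot Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multivariate Fay-Herriot model is used to shorten confidence intervals for linear combinations of small area means. The intervals can be calibrated one combination at a time, as in the parametric bootstrap, or read off from a single covariance matrix, joint distribution or posterior. We show that these approaches differ at first order when the number $s$ of variables grows with the number $m$ of areas. We require only that each interval, taken by itself, has nominal coverage for every random effects covariance matrix. Separately calibrated intervals attain the oracle length for every $s$ when a working covariance model is correct. For intervals from a single covariance matrix or joint distribution, we find the exact asymptotic minimum length in the balanced model with variance ratio $a$, and construct a normal distribution that attains it. The minimum equals the oracle length if and only if $a\ge \sqrt s/(2\sqrt m+\sqrt s)$. At $a=0$ it is of order $\min(1,s/m)^{1/4}$, whereas separate calibration achieves $m^{-1/4}$. Posteriors are more restricted still. Valid credible intervals are compatible with an efficient posterior mean if and only if $s/m\to0$. If $s/m\to\infty$, no prior gives valid credible intervals that are on average shorter than the direct intervals, at any covariance matrix.

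**Key words**: Credible interval; high-dimensional asymptotics; singular covariance matrix; small area estimation.

## 1 Introduction

Statistical agencies are asked for estimates in areas where the survey sample is too small to support a precise direct estimate. The standard remedy is the two-level normal model of Fay and Herriot (1979); see Rao and Molina (2015). Fay (1987) extended it to vectors of related characteristics, and Rao and Yu (1994) to repeated surveys. When the cells of a table and several survey years are modelled together, the number $s$ of variables can be comparable with the number $m$ of areas, or exceed it.

Interval estimation in these models goes back to the plug-in interval of Cox (1975) and the coverage criterion of Morris (1983). Higher-order corrections were obtained analytically by Datta et al. (2002) and Ito and Kubokawa (2018), by likelihood adjustment by Yoshimori and Lahiri (2014), and by resampling by Hall and Maiti (2006) and Chatterjee, Lahiri and Li (2008). More recent univariate work relaxes the normality of the random effects (Burris and Hoff, 2020; Armstrong, Kolesár and Plagborg-Møller, 2022; Chen, Hirose and Lahiri, 2024; Xie, 2026).

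Saegusa, Sugasawa and Lahiri (2020) gave a parametric bootstrap interval for a general linear combination in the multivariate model with fixed $s$. They closed by asking for adjustments that deal with singular estimates of the covariance matrix. Their bootstrap recomputes its critical values for each combination. It would be simpler to publish one adjusted covariance matrix, or one file of posterior draws, from which users could form any interval. In this paper we determine what that simplification costs.

The answer is easiest to state when $s/m\to\infty$, the sampling covariance matrices all equal $D$, and the random effects covariance matrix happens to be $aD$ with $0\le a\le1$. Among methods that are valid for all covariance matrices, the smallest attainable lengths for a typical combination, relative to the direct interval, are
$$
\sqrt{\frac a{1+a}}\ \text{ (separate calibration)},\qquad
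\frac{\sqrt{1+a}}2\ \text{ (one joint distribution)},\qquad
1\ \text{ (one posterior)}.
$$
The first value is that of an oracle who knows the parameters. Theorems 1 and 2 give the second for every ratio $s/m$. In particular, they set the limit for every adjustment of the covariance estimate in a plug-in interval. Theorem 3 shows that posteriors already lose efficiency when $s/m$ has a positive limit. Theorem 4 gives the third value, for unequal sampling covariance matrices and every true covariance matrix.

The closest earlier results known to us are those of Bickel and Ritov (2003) and Ritov et al. (2014). They show that in the white noise model one rate-optimal estimator cannot be plugged into all linear functionals at the root-$n$ rate, and they draw the consequences for Bayesian analysis. Their results concern point estimation, although Ritov et al. expect the difficulty to carry over to confidence regions. Abowd et al. (2021) found a related cost of answering all queries from one data file under differential privacy. Our lower bounds use the fact that a weak spike in a large covariance matrix cannot be reliably detected (Onatski, Moreira and Hallin, 2013; Perry et al., 2018). The new steps are a sharp comparison of seminorms in the hidden direction, a matching construction, and an argument that applies to every prior.

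Section 2 contains the model, the intervals and the theorems. Section 3 evaluates the formulas numerically, and Section 4 lists open questions. The proofs are in the Appendix.

## 2 Confidence Intervals for All Linear Combinations

### *2.1 Multivariate Fay-Herriot model*

For areas $i=1,\dots,m$, the direct estimates $y_i\in\mathbb R^s$ and the means $\theta_i\in\mathbb R^s$ satisfy
$$
y_i=\theta_i+e_i,\qquad \theta_i=X_i\beta+v_i, \tag{1}
$$
where $e_i\sim N(0,D_i)$ and $v_i\sim N(0,A)$ are all independent. The $X_i$ and $D_i$ are known, while $\beta$ and $A\succeq0$ are unknown. All limits are taken as $m\to\infty$, and $s$ may depend on $m$. We write $|\cdot|$ for the Euclidean norm or the length of an interval, $\|\cdot\|$ for the operator norm, and $z_p$ for the upper $p$ quantile of $N(0,1)$.

The targets are $c^t\theta_1$, $c\in\mathbb R^s$. After a linear change of variables we may take $D_1=I$. We assume throughout that $\underline dI\preceq D_i\preceq\overline dI$ for fixed positive constants, and we call the model *balanced* if every $D_i=I$.

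For a unit vector $c$, the direct interval $c^ty_1\pm z_{\alpha/2}$ has length $2z_{\alpha/2}$. Given $y$, the target is normal with mean $c^t\widetilde\theta_1$ and variance $\sigma_c^2(A)$, where
$$
\widetilde\theta_1=y_1-(I+A)^{-1}(y_1-X_1\beta),\qquad \sigma_c^2(A)=1-c^t(I+A)^{-1}c .
$$
The oracle length is therefore $2z_{\alpha/2}\sigma_c(A)$.

A rule assigns an interval $C_\alpha(c)$ to each $c$. It is *valid* if
$$
\liminf_{m\to\infty}\ \inf_{\beta,\,A,\,c}\ P\{c^t\theta_1\in C_\alpha(c)\}\ge1-\alpha. \tag{2}
$$
This is coverage of one interval at a time; simultaneous coverage is not required. We study three kinds of rule.

* A rule is *subadditive* if $c\mapsto|C_\alpha(c)|$ is a seminorm for every data set. Thus the margin of error of a sum is at most the sum of the margins of error. Any rule with half-length $z(c^tSc)^{1/2}$, where $S=S(y)\succeq0$, is subadditive.

* A *joint distribution* is any data-dependent probability distribution $\Pi_y$ on $\mathbb R^s$. Its interval $C_\alpha(c)$ runs between the $\alpha/2$ and $1-\alpha/2$ quantiles of $c^t\vartheta$, where $\vartheta\sim\Pi_y$. It is valid if (2) holds for every $\alpha\in(0,1)$.

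* A *posterior* is a joint distribution of the form
$$
\Pi_y(d\vartheta)\propto\exp(-|y_1-\vartheta|^2/2)\,\pi(d\vartheta), \tag{3}
$$
with a finite normalizing constant for every $y_1$. The measure $\pi$ may depend on $y_2,\dots,y_m$ in any way.

The last class contains every proper posterior from any prior on $(\theta_1,\dots,\theta_m)$, hierarchical or not. It also contains every empirical Bayes posterior whose prior is fitted to the other areas.

### *2.2 Estimation of model parameters and separate calibration*

Our lower bounds allow any $X_i$ and hold even if $\beta$ is known. The constructions use the following condition.

**(X)** The variables share a covariate vector $x_i\in\mathbb R^q$ with $q$ fixed, so that $X_i=I\otimes x_i^t$. Moreover, $h=x_1^t(\sum_{i\ge2}x_ix_i^t)^{-1}x_1=O(m^{-1})$.

Regress $y_2,\dots,y_m$ on the covariates by least squares. Let $\widehat\mu=\sum_{i\ge2}h_iy_i$ be the fitted value for area 1, so that $\sum h_i^2=h$. Let $\widehat V$ be the residual cross-product matrix divided by $n=m-1-q$. Then $E\widehat V=A+\overline D$, where $\overline D$ is a known weighted average of the $D_i$. In the balanced model, $n\widehat V$ is Wishart with $n$ degrees of freedom and is independent of $(y_1,\theta_1,\widehat\mu)$.

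Let $A_0\succeq0$ be a working value of $A$, possibly wrong, and put $K=(I+A_0)^{-1}$. For a unit vector $c$, set $b=Kc$ and $\widehat T=c^ty_1-b^t(y_1-\widehat\mu)$. The error $c^t\theta_1-\widehat T$ is centered normal with variance
$$
M(\tau)=|c-b|^2+(1+h)\tau+\sum_{i\ge2}h_i^2\,b^tD_ib,\qquad \tau=b^tAb .
$$
Only the scalar $\tau$ is unknown. Choose $\delta\in(0,\alpha)$ such that $t=(\overline d/\underline d)\{2/(n\delta)\}^{1/2}\le1/2$, and use the interval
$$
\widehat T\pm z_{(\alpha-\delta)/2}\,M(\widehat\tau)^{1/2},\qquad
\widehat\tau=\{b^t\widehat Vb/(1-t)-b^t\overline Db\}_+ . \tag{4}
$$

**Proposition 1.** *Under (X), the interval (4) has coverage at least $1-\alpha$ for all $s,\beta,A$ and $c$. If $A=A_0$, then $EM(\widehat\tau)\le\sigma_c^2(A)+O\{(m\delta)^{-1/2}\}$, uniformly in $s$, $A_0$ and $c$.*

Taking $\delta=m^{-1/2}$ gives the oracle length up to $o(1)$. Taking $\delta=\alpha/2$ gives length $O(m^{-1/4})$ at $A=A_0=0$. This elementary benchmark follows the usual approach to honest confidence sets through risk estimation (Li, 1989; Robins and van der Vaart, 2006).

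### *2.3 Confidence intervals via one covariance matrix or joint distribution*

For $a\ge0$ and $\gamma>0$, put $\sigma^2=a/(1+a)$ and
$$
\Lambda(a,\gamma)=\max_{0\le\lambda\le\sqrt\gamma}\ \frac{\sqrt{\sigma^2+\lambda}}{1+\lambda}\Big(1-\frac\lambda{\sqrt\gamma}\Big). \tag{5}
$$
The formula arises as follows, with $\gamma=s/m$. Add $(1+a)\lambda uu^t$ to $A=aI$, where $u$ is a random unit vector. This raises the oracle standard deviation of $u^t\theta_1$ to $\{(\sigma^2+\lambda)/(1+\lambda)\}^{1/2}$. The interval (4) notices the change when it is given $c=u$. We shall show that a seminorm, which is built without knowledge of $u$, can exceed its typical value at $u$ by at most the factor
$$
\kappa=\frac{\sqrt{1+\lambda}}{1-\lambda/\sqrt\gamma}.
$$
The quantity maximized in (5) is that standard deviation divided by $\kappa$.

Write $\omega=1/(1+\sqrt\gamma)$ and $\rho=1-\omega$, and let $\lambda_*$ be the maximizer. Differentiation shows that $\ell=1+\lambda_*$ is the smallest number $\ell\ge1$ such that
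$$
(1+a)\,\ell\,(1+\omega\ell)\ge2. \tag{6}
$$
If $\lambda_*>0$, equality holds in (6), so $\lambda_*^2+(3+\sqrt\gamma)\lambda_*\le\sqrt\gamma$. Hence $\lambda_*\le\min(1,\sqrt\gamma/3)$ in all cases. We also obtain:

* $\Lambda(a,\gamma)=\sigma$ if and only if $a\ge a_*(\gamma)=\sqrt\gamma/(2+\sqrt\gamma)$;
* $\Lambda(0,\gamma)\sim(4/27)^{1/2}\gamma^{1/4}$ as $\gamma\to0$;
* $\Lambda(a,\gamma)\to\sqrt{1+a}/2$ as $\gamma\to\infty$, for $a\le1$.

In the theorems, $u$ is uniform on the unit sphere and independent of the data.

**Theorem 1.** *Assume that the model is balanced and $s\to\infty$. Let $a=a_m\ge0$ and $L_m$ be nonrandom. The rules may be randomized and may depend on $a$.*

*(a) Let $C_\alpha$ be valid and subadditive. If $P\{|C_\alpha(u)|\le L_m\}\to1$ at $A=aI$, then*
$$
L_m\ge\{1-o(1)\}\,2z_{\alpha/2}\,\Lambda(a,s/m).
$$

*(b) Let $\Pi_y$ be a valid joint distribution. If $P\{\alpha^{-1}\int_0^\alpha|C_p(u)|\,dp\le L_m\}\to1$ at $A=aI$, then*
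$$
L_m\ge\{1-o(1)\}\Big(\frac1\alpha\int_0^\alpha2z_{p/2}\,dp\Big)\Lambda(a,s/m).
$$

Since randomized rules are allowed, two extensions follow. First, unbalanced data can be generated by adding noise to data with common sampling covariance $\underline dI$. The bounds therefore hold in the unbalanced model with $\underline d^{1/2}\Lambda(a/\underline d,s/m)$ in place of $\Lambda(a,s/m)$.

Second, suppose that the model is balanced and $a$ is an eigenvalue of $A$ with multiplicity $k\to\infty$. The data orthogonal to its eigenspace act as independent noise. The bounds then hold with $\Lambda(a,k/m)$ for directions in that eigenspace. This covers compound symmetry and low-rank matrices.

We now construct a normal distribution that attains the bounds. Take a working matrix $A_0\succeq aI$ and $K=(I+A_0)^{-1}$. Compute $\omega,\rho$ and $\ell$ with $\gamma=s/n$, and put
$$
W=K^{1/2}\widehat VK^{1/2},\qquad k_\omega(x)=\frac x{(1-\omega x)^2},\qquad \nu=\frac{2\omega\ell^2}{1+\omega\ell}.
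$$
The function $k_\omega$ is convex on $[0,1/\omega)$, and its tangent at $\ell$ vanishes at $\nu$. We shall estimate $k_\omega(EW)$ by a nonnegative definite matrix and use the tangent to bound $EW-\nu I$ from above.

For a small $\epsilon>0$, let $\eta=\epsilon\rho$, $w_1=\omega^2(1-3\eta)$ and $w_2=\omega^2(1-2\eta)$. If $\rho>1-\epsilon$ or $w_2\|W\|>1-\eta$, set $H=(1+\epsilon)W$. Otherwise let
$$
R_j=(I-w_jW)^{-1},\qquad \omega_j=w_j\{1+n^{-1}\operatorname{tr}(R_j-I)\},\qquad \overline\omega=\min(\omega_1,\omega),
$$
and set
$$
H=\frac{R_2-R_1}{(\omega_2-\omega_1)\,k'_{\overline\omega}(\ell)}+\eta I. \tag{7}
$$
The proposed joint distribution is $N(\widehat\theta,S)$, where
$$
\widehat\theta=y_1-\frac1\ell K(y_1-\widehat\mu),\qquad
S=I-\frac2\ell K+\frac{1+h}{\ell^2}K^{1/2}(\nu I+H)K^{1/2}. \tag{8}
$$
We have $H\succeq0$ and $K\preceq I/(1+a)$. By (6), $2/\ell-\nu/\ell^2=2/\{\ell(1+\omega\ell)\}\le1+a$. Hence $S\succeq0$ for every data set.

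**Theorem 2.** *Assume that the model is balanced, (X) holds and $s\to\infty$. Let $r_m=o\{\min(1,\sqrt{s/m})\}$. If $\epsilon\to0$ slowly enough, the following hold uniformly in $a\ge0$ and $A_0\succeq aI$.*

*(a) The joint distribution $N(\widehat\theta,S)$ is valid.*

*(b) Uniformly over $\|A-A_0\|\le r_m$ and unit vectors $c$,*
$$
c^tSc=\{1+o_P(1)\}\Big[1-(1+a)\{1-\Lambda^2(a,s/m)\}\,c^tKc\Big].
$$
*The bracket equals $\Lambda^2(a,s/m)$ if $A_0=aI$. It equals the oracle variance $\sigma_c^2(A_0)$ if $a\ge a_*(s/m)$.*

Both bounds in Theorem 1 are therefore sharp. For any covariance structure whose smallest eigenvalue is at least $a_*(s/m)$, a single matrix loses nothing to first order.

Because of the uniformity, $A_0$ may be estimated from $m'=o(m)$ areas that are set aside. If a structured model is estimated with operator norm error $O_P(m'^{-1/2})$, it suffices that $m'/\max(1,m/s)\to\infty$. Validity does not depend on the structure being correct.

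The constant $1/2$ has a simple interpretation. With $\beta$ known, shrinking $y_1$ halfway to $X_1\beta$ leaves the error $(v_1-e_1)/2$. Its covariance matrix has the nonnegative definite unbiased estimator $\widehat V/4$ in any dimension. By Theorem 1, nothing does better when $s/m\to\infty$ and $a\le1$.

### *2.4 Confidence intervals via a posterior distribution*

The distribution (8) chooses its center and its spread separately. A posterior cannot do so, because its covariance matrix is the derivative of its mean with respect to $y_1$ (Tweedie's formula; see Efron, 2011).

Call the posterior mean $\overline\theta$ *efficient* at a parameter value if $|\overline\theta-\widetilde\theta_1|^2/s\to0$ in probability there.

**Theorem 3.** *Assume that the model is balanced and $s/m\to\gamma\in[0,\infty]$. Fix $a\ge0$.*

*(a) If $\gamma>0$, every posterior whose mean is efficient at $A=aI$ satisfies*
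$$
\limsup_{m\to\infty}\ \inf_{A,\,c}\ P\{c^t\theta_1\in C_\alpha(c)\}\le2\Phi\Big(z_{\alpha/2}\sqrt{\frac a{a+\sqrt\gamma}}\Big)-1<1-\alpha .
$$

*(b) If $\gamma=0$ and (X) holds, there is a valid posterior that has an efficient mean and the oracle length up to $o_P(1)$ at every $A$.*

One might hope to restore validity by shrinking less. When $s/m\to\infty$, the whole gain must be given up.

**Theorem 4.** *Assume that $s/m\to\infty$; the model need not be balanced. For every valid posterior, every sequence of true parameters $(\beta,A)$ and every $\alpha\in(0,1)$,*
$$
\liminf_{m\to\infty}E\{2\Phi(|C_\alpha(u)|/2)-1\}\ge1-\alpha .
$$
*In particular, $\liminf E|C_\alpha(u)|\ge2z_{\alpha/2}$, the length of the direct interval.*

The flat prior attains equality. The theorem applies even to a prior chosen with knowledge of the true $A$. With the same knowledge, the valid interval (4) has the oracle length.

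## 3 Application

The median income data analysed by Saegusa et al. (2020) cover $m=51$ areas, three family sizes and ten years. Modelling one family size over all years gives $s=10$, and modelling all three gives $s=30$. Table 1 evaluates our formulas at these ratios and at two larger ones. The entries are limiting values for the balanced model. They omit finite-sample terms, which are not negligible at $m=51$, and are not a reanalysis of the data.

**Table 1.** Threshold $a_*$, minimum length relative to the direct interval, and the coverage bound of Theorem 3(a) for nominal 95% intervals. The oracle relative lengths are 0 at $a=0$ and 0.30 at $a=0.1$.

| $s/m$ | $a_*$ | $\Lambda$, $a=0$ | $\Lambda$, $a=0.1$ | Coverage, $a=0.1$ | Coverage, $a=1$ |
|---|---|---|---|---|---|
| 10/51 | 0.18 | 0.23 | 0.32 | 60% | 90% |
| 30/51 | 0.28 | 0.28 | 0.35 | 49% | 86% |
| 10 | 0.61 | 0.40 | 0.44 | 27% | 66% |
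| $\infty$ | 1 | 0.50 | 0.52 | 0% | 0% |

At moderate ratios, a single covariance matrix is costly only when the random effects are small. That is the situation in which singular estimates arise. An efficient posterior undercovers for some combination and some covariance matrix even when $a=1$, where the distribution (8) is valid and attains the oracle length.

## 4 Concluding Remarks

Making an estimated covariance matrix positive definite cannot remove the difficulty caused by singular random effects in high dimension. At $A=0$ and $s\le m$, every valid plug-in rule is longer than the separately calibrated interval by a factor of order at least $s^{1/4}$. The same holds for studentized rules whose critical values lie between two positive constants, since raising the critical values to the upper constant gives a valid subadditive rule. Calibration that depends on the combination is thus necessary for the best length. We do not claim that the studentized bootstrap itself remains valid when $s$ is large.

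The lower bounds concern typical directions under validity for all $c$, so they do not apply to a short list of combinations fixed in advance. Two questions remain open. One is the sharp constant in Theorem 1 for unequal $D_i$ and a general spectrum of $A$. The other is the shortest length attainable by a valid posterior when $s/m$ has a finite positive limit.

## Appendix

We use three published facts.

**(F1)** If $Z$ is a $k\times s$ standard normal matrix, then $P(\|Z\|>\sqrt k+\sqrt s+t)\le e^{-t^2/2}$ for $t>0$. If $k\ge s$, the same bound holds for the probability that its smallest singular value is below $\sqrt k-\sqrt s-t$ (Davidson and Szarek, 2001).

**(F2)** Let $\mu_\Gamma=N(0,\Gamma)$ with $\Gamma\succ0$, and let $\mathcal K,\mathcal K'$ be convex sets symmetric about 0. Then $\mu_\Gamma(\mathcal K\cap\mathcal K')\ge\mu_\Gamma(\mathcal K)\mu_\Gamma(\mathcal K')$ (Royen, 2014). If $\Gamma\preceq\Gamma'$, then $\mu_\Gamma(\mathcal K)\ge\mu_{\Gamma'}(\mathcal K)$ (Anderson, 1955).

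**(F3)** If $g\sim N(0,I_n)$ and $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then $E\{g^tF(g)-\operatorname{div}F(g)\}^2\le E|F(g)|^2+E\|\nabla F(g)\|_F^2$ (Bellec and Zhang, 2021).

In the lower bounds we fix $\beta$ and subtract $X_i\beta$, so all means are zero.

### Proof of Proposition 1

The normal quadratic form $b^t\widehat Vb$ has mean $\mu=\tau+b^t\overline Db$ and variance at most $2(\tau+\overline d|b|^2)^2/n\le\delta t^2\mu^2$. Chebyshev's inequality gives $P(\widehat\tau<\tau)\le\delta$, which proves the coverage statement. Also,
$$
E\widehat\tau\le\tau+E|b^t\widehat Vb/(1-t)-\mu|\le\tau+4t\mu .
$$
If $A=A_0$, then $|b|\le1$ and $|c-b|^2+\tau=\sigma_c^2(A)\le1$. The bound on $EM(\widehat\tau)$ follows. ∎

### Proof of Theorem 1

The first lemma is the standard conditional second moment argument; compare Perry et al. (2018).

**Lemma 1.** *Let $Z$ be an $m\times s$ standard normal matrix, $g\sim N(0,I_m)$, and $b$ a rotation invariant random vector in $\mathbb R^s$, all independent. Suppose $P(|b|^2\le\lambda)\to1$, where $\lambda=\lambda_m$. If $\limsup\lambda^2m/s<1$, the law of $Z+gb^t$ is contiguous to that of $Z$. If $\lambda^2m/s\to0$, their total variation distance tends to zero.*

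*Proof.* Condition on $|b|^2\le\lambda$ and $|g|^2\le(1+\epsilon)m$. This changes the law by $o(1)$ in total variation. The second moment of the likelihood ratio is then $E\exp\{(g^tg')(b^tb')\}$, where primes denote independent copies.

The even moments of a coordinate of a uniform unit vector in $\mathbb R^k$ are at most those of $N(0,1/k)$. Using this twice bounds the second moment by
$$
E\exp\{(1+\epsilon)^2m(b^tb')^2/2\}\le\{1-(1+\epsilon)^2\lambda^2m/s\}^{-1/2}.
$$
For small $\epsilon$, this is bounded in the first case and tends to 1 in the second. ∎

**Lemma 2.** *Let $s\to\infty$, and let $\lambda=\lambda_m>0$ be bounded with $\limsup\lambda^2m/s<1$. Put $\kappa=\sqrt{1+\lambda}/(1-\lambda\sqrt{m/s})$. Under $P$, let $Y$ be an $m\times s$ standard normal matrix and $u$ an independent uniform unit vector. There is a law $Q$ for $(\lambda',u,Y)$ with the following properties.*

*(i) Given $(\lambda',u)$, the rows of $Y$ are independent $N(0,I+\lambda'uu^t)$. Moreover, $\lambda'\ge0$ and $\lambda'/\lambda\to1$ in probability.*

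*(ii) Let $N$ be a seminorm, possibly with infinite values, that depends on $Y$ and on independent randomization. If $P\{N(u)\le L_m\}\to1$, then $Q\{N(u)\le(1+\epsilon)\kappa L_m\}\to1$ for every $\epsilon>0$.*

*Proof.* Put $r=\lambda/(1+\lambda)$ and $\zeta=s/r+m/(1-r)$. Under $Q$, draw $b\in\mathbb R^s$ with density proportional to
$$
e^{-\zeta|b|^2/2}(1-|b|^2)^{-m/2}\,1\{|b|^2\le r\}.
$$
Given $b$, draw the rows of $Y$ with precision matrix $I-bb^t$. Set $u=b/|b|$ and $\lambda'=|b|^2/(1-|b|^2)\le\lambda$. The density $f$ of $t=|b|^2/r$ on $(0,1)$ satisfies
$$
2(\log f)'(t)=\frac{s(1-t)-2}t-\frac{mr^2(1-t)}{(1-r)(1-rt)}\ge\frac{(s-m\lambda^2)(1-t)-2}t .
$$
The right side tends to infinity uniformly on $(0,1-\epsilon]$. Hence $t\to1$ in probability, which proves (i). By Lemma 1, the law of $Y$ under $Q$ is contiguous to its law under $P$.

The factor $(1-|b|^2)^{-m/2}$ cancels the determinant in the likelihood. So the conditional density of $b$ given $Y$ is proportional to
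$$
\exp\{-b^t(\zeta I-Y^tY)b/2\}\,1\{|b|^2\le r\}.
$$
Direct calculation gives
$$
\zeta-(\sqrt m+\sqrt s)^2=\frac s\lambda\big(1-\lambda\sqrt{m/s}\big)^2=\frac s{r\kappa^2}.
$$
This is at least a constant multiple of $s+\sqrt{ms}$. By (F1), $\|Y\|^2\le(\sqrt m+\sqrt s)^2+o_P(s+\sqrt{ms})$ under $P$, and hence under $Q$. Thus, with probability tending to one,
$$
\zeta I-Y^tY\succeq\frac{s}{(1+\epsilon)^2r\kappa^2}\,I .
$$

On this event, $b$ is conditionally a centered normal vector truncated to a ball. By (F2), removing the truncation and enlarging the covariance matrix can only lower the probability of a symmetric convex set. With $b_0\sim N(0,I/s)$ independent of everything else, we get
$$
Q\{N(b)\le(1+\epsilon)^2\kappa\sqrt r\,L_m\mid Y,N\}\ge P\{N(b_0)\le(1+\epsilon)L_m\mid Y,N\}.
$$
Since $|b_0|\to1$, the right side tends to 1 in probability under $P$, and by contiguity under $Q$. As $|b|/\sqrt r\to1$ and $\epsilon$ is arbitrary, (ii) follows. ∎

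We now prove the theorem. In part (a), let $N(c)=|C_\alpha(c)|$. In part (b), let
$$
N(c)=\frac1\alpha\int_0^\alpha|C_p(c)|\,dp=\min_{l\le l'}\Big\{l'-l+\frac2\alpha\int\operatorname{dist}(c^t\vartheta,[l,l'])\,\Pi_y(d\vartheta)\Big\}.
$$
The second expression is the variational formula for the two tail means (Rockafellar and Uryasev, 2002). It shows that $N$ is a seminorm.

Apply Lemma 2 with $\lambda=\lambda_*$ to the matrix with rows $y_i^t/\sqrt{1+a}$. For those $m$ with $\lambda_*=0$, take instead $Q=P$, $\lambda'=0$ and $\kappa=1$. The law $Q$ is a mixture of models (1) with $A=aI+(1+a)\lambda'uu^t$. Given $(y,u,\lambda')$, the target $u^t\theta_1$ is normal with standard deviation
$$
\{(\sigma^2+\lambda')/(1+\lambda')\}^{1/2}=\{1+o_P(1)\}\,\kappa\Lambda,\qquad \Lambda=\Lambda(a,s/m).
$$

Let $\mathcal E$ be the event that this standard deviation is at least $(1-\epsilon)\kappa\Lambda$ and that $N(u)\le(1+\epsilon)\kappa L_m$. Then $Q(\mathcal E)\to1$.

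An interval of length $x$ has standard normal probability at most $G(x)=2\Phi(x/2)-1$, and $G$ is concave on $[0,\infty)$. Validity at level $1-p$ and Jensen's inequality therefore give
$$
1-p-o(1)\le G\Big(\frac{E_Q\{|C_p(u)|1_{\mathcal E}\}}{(1-\epsilon)\kappa\Lambda}\Big).
$$
Hence $\liminf E_Q\{|C_p(u)|1_{\mathcal E}\}/(\kappa\Lambda)\ge2(1-\epsilon)z_{p/2}$.

For (a), take $p=\alpha$. For (b), average over $p\in(0,\alpha)$ and use Fatou's lemma. In both cases $E_Q\{N(u)1_{\mathcal E}\}\le(1+\epsilon)\kappa L_m$, and letting $\epsilon\downarrow0$ completes the proof. ∎

### Proof of Theorem 2

Here $\gamma=s/n$. Let $U=EW=K^{1/2}(I+A)K^{1/2}$, so that $\|U-I\|\le\|A-A_0\|$. Define the scalar $H_*=k_\omega(1)/k_\omega'(\ell)$. We have
$$
k_\omega'(x)=\frac{1+\omega x}{(1-\omega x)^3},\qquad 1-\omega\ell=\rho(1-\lambda_*/\sqrt\gamma)\in[2\rho/3,\rho],
$$
and so $H_*\ge4\rho/27$.

**Lemma 3.** *Fix a small $\epsilon>0$. Each of the following events has probability tending to one, uniformly in $a$, $U\succ0$ and the nonrandom unit vector $b$.*

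*(i) $b^t(\nu I+H)b\ge b^tUb$.*

*(ii) $|b^tHb/H_*-1|\le c_0\sqrt\epsilon$, provided $\|U-I\|\le r_m$. Here $c_0$ is an absolute constant.*

*Proof.* The variable $b^tWb$ is distributed as $b^tUb\,\chi_n^2/n$. This proves (i) on the event that $H=(1+\epsilon)W$. It also proves (ii) when $\rho>1-\epsilon$, because then $H_*=1+O(\epsilon)$.

So assume $\rho\le1-\epsilon$, and work on $\mathcal E=\{w_2\|W\|\le1-\eta\}$. If $\|U\|>2/w_2$, evaluating $W$ at a top eigenvector of $U$ shows that $P(\mathcal E)\to0$. We may therefore assume $\|U\|\le2/w_2$. In Steps 1 and 2, implied constants depend only on $\epsilon$. Note that $\eta\sqrt n=\epsilon\omega\sqrt s\asymp\sqrt s$.

*Step 1: the resolvents.* Relation (10) below is a form of the known deterministic equivalent for sample covariance matrices (Rubio and Mestre, 2011; Knowles and Yin, 2017). We prove it because we also need it when $s/n\to0$.

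Fix $j$, and write $R=R_j$ and $w=w_j$. Write $W=Y^tY/n$, where $Y$ has $n$ independent $N(0,U)$ rows. Let $\chi$ be the function of $w_2\|W\|$ that equals 1 up to $1-\eta$, equals 0 beyond $1-\eta/2$, and is linear in between. On its support, $\|R\|\le2/\eta$ and $\|Y\|=O(\sqrt n)$.

For a unit vector $d$, put $g=Yd/(d^tUd)^{1/2}$ and $p=Ud/(d^tUd)^{1/2}$. Then $|p|^2\le\|U\|$ and $Y=gp^t+Y'$, where $g\sim N(0,I_n)$ is independent of $Y'$. The Jacobian of $YRb$ with respect to $g$ is
$$
(p^tRb)\Big(I_n+\frac wnYRY^t\Big)+\frac wnYRp\,b^tRY^t .
$$
Since $wRW=R-I$, its trace is $(p^tRb)\,n\omega_j/w+O(\eta^{-2})$. Its Frobenius norm is $O(\sqrt n/\eta+\sqrt s/\eta^2)=O(\sqrt n/\eta)$. Also $|YRb|=O(\sqrt n/\eta)$ and $|\nabla_g\chi|=O\{1/(\eta\sqrt n)\}$.

Apply (F3) to $F=\chi YRb$, conditionally on $Y'$. Multiply $g^tF-\operatorname{div}F$ by $w(d^tUd)^{1/2}/n$. This turns $g^tF$ into $\chi\,d^t(R-I)b$, and it turns $\operatorname{div}F$ into $\chi\,\omega_jd^tURb+O\{1/(n\eta^2)\}$. Therefore, for every nonrandom $d$,
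$$
E\{1_{\mathcal E}|d^t\Delta|\}=O(|d|/\sqrt s),\qquad \Delta=(I-\omega_jU)R_jb-b. \tag{9}
$$

First take $d=b$ to be a top eigenvector of $U$. Then $(1-\omega_j\|U\|)\,b^tR_jb=1+o_P(1)$ and $0<b^tR_jb\le1/\eta$. Hence $\omega_j\|U\|\le1-\eta/2$ on $\mathcal E$, except with probability $o(1)$.

Now let $b$ be general. The curve $d(x)=(I-xU)^{-1}b$, for $0\le x\le(1-\eta/2)/\|U\|$, has length at most $2/\eta$. Moreover,
$$
\sup_x|d(x)^t\Delta|\le|b^t\Delta|+\int|d'(x)^t\Delta|\,dx .
$$
By (9), the supremum is $O_P\{1/(\eta\sqrt s)\}$ on $\mathcal E$. Taking $x=\omega_j$ gives
$$
b^tR_jb=b^t(I-\omega_jU)^{-1}b+o_P(1/\rho). \tag{10}
$$

*Step 2: proof of (i).* We have $\omega_2-\omega_1\ge w_2-w_1\ge\epsilon^3\rho$. By (10),
$$
\frac{b^t(R_2-R_1)b}{\omega_2-\omega_1}=b^tU(I-\omega_1U)^{-1}(I-\omega_2U)^{-1}b+o_P(\rho^{-2}). \tag{11}
$$
The leading term is at least $b^tk_{\overline\omega}(U)b$. By convexity and $\overline\omega\le\omega$,
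$$
k_{\overline\omega}(x)\ge k'_{\overline\omega}(\ell)\Big(x-\frac{2\overline\omega\ell^2}{1+\overline\omega\ell}\Big)\ge k'_{\overline\omega}(\ell)(x-\nu),\qquad 0\le x<1/\overline\omega .
$$
Finally, $\overline\omega\ge w_1\ge1-3\rho$, so $k'_{\overline\omega}(\ell)\ge(3\rho)^{-3}$. It follows that $b^tHb\ge b^tUb-\nu+\eta-o_P(\rho)$, which proves (i).

*Step 3: proof of (ii).* Now $\|U-I\|=o(\rho)$. By (F1), $\|W\|\le\omega^{-2}\{1+o_P(\rho)\}$, so $P(\mathcal E)\to1$. Averaging (9) with $d=b$ over an orthonormal basis gives
$$
(1-\omega_j)\operatorname{tr}R_j/s=1+o_P(1).
$$
Write $x=\omega_j$ and $w_j=\omega^2(1-\delta)$, where $\delta\le3\eta$. The definition of $\omega_j$ yields
$$
(1-x)(x-w_j)=\gamma w_j\{x+o_P(1)\}.
$$
Since $\gamma\omega^2=\rho^2$ and $0<1-x\le3\rho$, this rearranges to
$$
(x-\omega)^2=\delta\{\omega^2(1-x)+\rho^2x\}+o_P(\rho^2)\le12\epsilon\rho^2+o_P(\rho^2).
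$$

Thus $|\omega_j-\omega|\le4\sqrt\epsilon\,\rho$ with probability tending to one. With absolute implied constants, (11) then equals $\{1+O(\sqrt\epsilon)\}k_\omega(1)$. Likewise, $k'_{\overline\omega}(\ell)=\{1+O(\sqrt\epsilon)\}k'_\omega(\ell)$ and $\eta=O(\epsilon)H_*$. This proves (ii). ∎

By the uniformity, Lemma 3 remains true if $\epsilon\to0$ slowly enough. For a unit vector $c$, put $b=K^{1/2}c$. The error $c^t(\theta_1-\widehat\theta)$ is centered normal with variance
$$
1-\frac2\ell|b|^2+\frac{1+h}{\ell^2}\,b^tUb .
$$
By Lemma 3(i), $c^tSc$ is at least this variance with probability tending to one. This proves (a).

Since $h=o(\rho)$, Lemma 3(ii) and (6) give
$$
c^tSc=\{1+o_P(1)\}\Big[1-\Big(\frac2\ell-\frac{\nu+H_*}{\ell^2}\Big)c^tKc\Big].
$$
We claim that the inner parenthesis equals $(1+a)\{1-\Lambda^2(a,\gamma)\}$. The tangent property gives $H_*=(\ell-\nu)k_\omega(1)/k_\omega(\ell)=(\ell-\nu)/\kappa^2$, with $\kappa$ evaluated at $\lambda_*$.

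If $\ell=1$, then $\nu+H_*=1$ and $\Lambda=\sigma$, so the claim holds. If $\ell>1$, equality in (6) gives $2/\ell-\nu/\ell^2=1+a$. Hence
$$
\frac{H_*}{\ell^2}=\frac{1+a-1/\ell}{\kappa^2}=(1+a)\Lambda^2(a,\gamma),
$$
and the claim holds again.

Finally, $\Lambda(a,s/n)/\Lambda(a,s/m)\to1$ uniformly in $a$, because $n/m\to1$ and the maximizer in (5) is at most $\sqrt\gamma/3$. Since $(1+a)c^tKc\le1$, this proves (b). ∎

### Proof of Theorem 3

We use the following consequence of (3) here and in the next proof. Fix a unit vector $u$ and all the data except $x=u^ty_1$. The posterior law of $u^t\vartheta$ then has the form
$$
\Pi^x(dt)\propto e^{xt}\pi_0(dt),\qquad x\in\mathbb R, \tag{12}
$$
where $\pi_0$ does not depend on $x$. Its mean $f(x)$ is nondecreasing, and its cumulant generating function at $t$ is $\int_0^tf(x+r)\,dr$.

(a) Fix $\lambda\in(0,\sqrt\gamma)$, and take $Q$ from Lemma 2, applied to the rows $y_i^t/\sqrt{1+a}$. Consider the seminorm $N(c)=|c^t(\overline\theta-\sigma^2y_1)|$. Efficiency gives $N(u)\to0$ in probability under $P$. By Lemma 2, $f(x)-\sigma^2x\to0$ in probability under $Q$.

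Given $(u,\lambda')$ and the other data, $x$ is normal with variance at least 1. A fixed shift of $x$ therefore gives a contiguous law. So $f(x+r)-\sigma^2(x+r)\to0$ in probability for every $r$. By monotonicity, the convergence is uniform for $r$ in compact sets.

The posterior cumulant generating function of $u^t\vartheta-\sigma^2x$ thus converges in probability to $\sigma^2t^2/2$. Hence the endpoints of $C_\alpha(u)$ are $\sigma^2x\pm z_{\alpha/2}\sigma+o_P(1)$.

Under $Q$, however, $u^t\theta_1-\sigma^2x$ is conditionally centered normal with variance $(a+\lambda')/(1+a)$, given $(u,\lambda')$. The coverage probability under $Q$ therefore tends to $2\Phi(z_{\alpha/2}\sqrt{a/(a+\lambda)})-1$. It is an average of coverage probabilities, so it bounds their infimum. Let $\lambda\uparrow\sqrt\gamma$.

(b) Take $\epsilon\to0$ with $\epsilon\sqrt{m/s}\to\infty$. Put $V=I+A$ and $\widetilde V=(1+\epsilon)\widehat V$. Use $\pi=N\{\widehat\mu,(\widetilde V-I)_+\}$ in (3). By (F1), with probability tending to one uniformly in $A$,
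$$
(1+h)V\preceq\widetilde V\preceq(1+2\epsilon)V .
$$
On this event the posterior is normal with covariance matrix $I-\widetilde V^{-1}$. Given $\widehat V$, the error $\theta_1-\overline\theta$ is centered normal with covariance matrix
$$
I-2\widetilde V^{-1}+(1+h)\widetilde V^{-1}V\widetilde V^{-1}\preceq I-\widetilde V^{-1}\preceq I-V^{-1}+2\epsilon I .
$$
The first inequality gives validity. The second gives the oracle length and $E(|\overline\theta-\widetilde\theta_1|^2\mid\widehat V)\le2\epsilon s$. ∎

### Proof of Theorem 4

Draw $\vartheta\sim\Pi_y$, independently of all other variables given $y$, and put $\xi=\vartheta-y_1$. We show that $\xi$ is asymptotically orthogonal to the sampling error $e_1$.

*Step 1: the posterior stays near the direct estimate.* Fix $\delta\in(0,1/6)$, and let $L=\max\{10,\,4z_{\delta/2},\,16\delta^{-1}\log(1/\delta)\}$. We claim that
$$
\limsup_{m\to\infty}\ \sup_{A,\,|u|=1}P(|u^t\xi|\ge L)\le6\delta. \tag{13}
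$$
In the notation of (12), let
$$
\mathcal B_+=\{x:\ \Pi^x(t\le x+z_{\delta/2})\ge\delta,\ \ \Pi^x(t\ge x+L)\ge\delta\}.
$$
Suppose $x<x'\le x+L/2$ both lie in $\mathcal B_+$. Since $x'+z_{\delta/2}\le x+3L/4$, (12) gives
$$
\frac1\delta\ge\frac{\Pi^{x'}(t\ge x+L)}{\Pi^{x'}(t\le x+3L/4)}\ge\delta\,e^{(x'-x)L/4}.
$$
Hence $x'-x\le\delta/2$. Every interval of length $L/2$ thus meets $\mathcal B_+$ in a set of measure at most $\delta/2$.

Given the other data, $x$ is normal with variance $1/\{u^t(I+A)^{-1}u\}\ge1$. Partition the line into intervals of length $L/2$, with a cut at the mode. The suprema of the density over these intervals sum to at most $2/\sqrt{2\pi}+2/L<1$. So $P(x\in\mathcal B_+)\le\delta/2$. The same holds for the set $\mathcal B_-$ defined with the directions reversed.

By validity, the following three events hold together with probability at least $1-4\delta-o(1)$:
$$
u^t\theta_1\in C_{2\delta}(u),\qquad |u^t\theta_1-x|\le z_{\delta/2},\qquad x\notin\mathcal B_+\cup\mathcal B_- .
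$$
The first two imply $\Pi^x(t\le x+z_{\delta/2})\ge\delta$ and $\Pi^x(t\ge x-z_{\delta/2})\ge\delta$. The third then gives $\Pi^x(|t-x|\ge L)\le2\delta$. This proves (13).

From now on, $P$ refers to the given true matrix $A$, and $V_i=A+D_i$. Applying (13) to the direction of an independent $N(0,I/s)$ vector shows that $|\xi|=O_P(\sqrt s)$.

*Step 2: $J=\xi^tV_1^{-1}y_1/s$ tends to zero in probability.* Fix $\lambda>0$. Under $Q$, draw independently $b\sim N(0,I/s)$, $g_i\sim N(0,1)$ and $y_i^0\sim N(0,V_i)$. Set $y_i=y_i^0+\sqrt\lambda\,g_ib$. Given $b$, the data follow (1) with covariance matrix $A+\lambda bb^t$. Since $|b|\to1$, (13) gives
$$
Q(|b^t\xi|\le2L)\ge1-6\delta-o(1). \tag{14}
$$

Condition on $g_1,\dots,g_m$ and $y_2,\dots,y_m$. Then $b\sim N(\overline b,\Gamma)$, where
$$
\Gamma^{-1}=sI+\lambda\sum_{i\ge2}g_i^2V_i^{-1}.
$$
Because $m/s\to0$, we have $\|s\Gamma-I\|\to0$ in probability. Also $E|\overline b|^2=1-E\operatorname{tr}\Gamma\to0$.

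With $r=\sqrt\lambda\,g_1$, compare the two conditionally normal vectors
$$
(b,\ y_1^0+rb)\qquad\text{and}\qquad(b+r\Gamma V_1^{-1}y_1^0,\ y_1^0).
$$
Multiply both by $\operatorname{diag}(\Gamma,V_1)^{-1/2}$, and put $B=rV_1^{-1/2}\Gamma^{1/2}$. The covariance matrices become
$$
\begin{pmatrix}I&B^t\\B&I+BB^t\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}I+B^tB&B^t\\B&I\end{pmatrix}.
$$
Since $\|B\|\le|r|/\sqrt s$, both tend to the identity in operator norm, and their difference has Frobenius norm at most $2r^2/\sqrt s$. The means differ by at most $|r||\overline b|$. The conditional Kullback–Leibler divergence therefore tends to zero in probability, and so does the conditional total variation distance.

Let $\xi'$ be generated like $\xi$, but from the data $y'=(y_1^0,y_2,\dots,y_m)$. It follows that the law of $b^t\xi$ under $Q$ is within $o(1)$ in total variation of the law of
$$
b^t\xi'+\sqrt\lambda\,g_1J',\qquad J'=\xi'^t\,\Gamma V_1^{-1}y_1^0 .
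$$
Here $g_1$ is independent of $(b,\xi',J')$. So (14) implies, for every $\epsilon>0$,
$$
1-6\delta-o(1)\le Q(|J'|\le\epsilon)+\frac{2L}{\epsilon\sqrt\lambda}.
$$

Each $y_i^0$ is the sum of a $N(0,\underline dI)$ vector and independent noise. By Lemma 1, the law of $y'$ is therefore within $o(1)$ of the law of $y$ under $P$. In particular, $|\xi'|=O_P(\sqrt s)$. Since $E|V_1^{-1}y_1^0|^2\le s$, we have $J'=\xi'^tV_1^{-1}y_1^0/s+o_P(1)$. Consequently,
$$
\liminf P(|J|\le2\epsilon)\ge1-6\delta-\frac{2L}{\epsilon\sqrt\lambda}.
$$
Let $\lambda\to\infty$ and then $\delta\to0$.

*Step 3: the length.* Under $P$, the vector $e_1-V_1^{-1}y_1$ is centered normal, has covariance matrix at most $I$, and is independent of $(y,\xi)$. Step 2 therefore gives $\xi^te_1/s\to0$ in probability.

Let $b\sim N(0,I/s)$ be independent of everything else, and let $b_\perp$ be its component orthogonal to $e_1$. Since $|e_1|^2/s\to1$,
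$$
b^t\xi-b_\perp^t\xi=(b^te_1)(\xi^te_1)/|e_1|^2\to0\quad\text{in probability}.
$$

Write $C_p^0(c)=C_p(c)-c^ty_1$ for the equal-tailed interval of $c^t\xi$. Fix $\alpha<\alpha'<\alpha''<1$ and $\epsilon>0$. The last display implies that, with probability tending to one,
$$
C^0_{\alpha''}(b)\subset C^0_{\alpha'}(b_\perp)+[-\epsilon,\epsilon],\qquad
C^0_{\alpha'}(b_\perp)\subset C^0_\alpha(b)+[-\epsilon,\epsilon].
$$

By validity, $-b^te_1\in C^0_{\alpha''}(b)$ with probability at least $1-\alpha''-o(1)$. Given $(y,e_1,b_\perp)$, the interval $C^0_{\alpha'}(b_\perp)$ is fixed and $b^te_1\sim N(0,|e_1|^2/s)$. With $G(x)=2\Phi(x/2)-1$, we obtain
$$
1-\alpha''\le E\,G\{|C^0_{\alpha'}(b_\perp)|+2\epsilon\}+o(1)\le E\,G\{|C_\alpha(b)|+4\epsilon\}+o(1).
$$

Now $|C_\alpha(b)|=|b|\,|C_\alpha(u)|$ with $u=b/|b|$, and $|b|\to1$. The function $G$ is Lipschitz, and $\sup_x|G(rx)-G(x)|\to0$ as $r\to1$. Letting $\epsilon\downarrow0$ and $\alpha''\downarrow\alpha$ proves the first assertion. Jensen's inequality gives the second. ∎
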